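# Private Wasserstein Comparison of Domains in Logarithmic Dimension Requires Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed adversarial domain adaptation compares datasets held by different nodes in Wasserstein distance. We ask whether this comparison can be differentially private for both nodes without a trusted party. Each node holds $n$ points of $[0,1]^d$, with the Euclidean metric scaled to diameter one. For constant $\varepsilon$ and negligible $\delta$, we prove that statistically private protocols can have vanishing error if and only if $d=o(\log n)$. Once $d\ge c\ln n$, the worst-case error is at least a constant depending only on $c$. This holds for unlimited interaction and for every $\varepsilon=o(\log n)$. If $d$ is also polynomially bounded and privacy is required only against efficient observers, an efficient protocol can beat this constant exactly when oblivious transfer exists. The same conclusions hold for choosing between two encoders. They also hold for choosing between two collaborators, when any two of the three nodes may pool their views.

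## 1 Introduction

Adversarial unsupervised domain adaptation (uDA) trains an encoder so that the features of an unlabeled target resemble those of a labeled source. The Wasserstein distance is a standard measure of this resemblance, because it enters bounds on the target error [2]. FRuDA [1] brings this approach to domains that cannot share their data. A target estimates its Wasserstein distance to each candidate collaborator, picks one, and adapts to it. Both stages run by exchanging discriminator gradients.

The reason for this design is privacy. The analysis in [1] argues that one reconstruction attack [3] does not apply. A hospital would want a guarantee against every attack, such as differential privacy [4]. One might hope to get it by adding noise to the gradients, since one record changes the distance by at most $1/n$. A trusted curator can indeed release the distance privately with error $O(1/(\varepsilon n))$.

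We show that in high dimension this hope fails, for every choice of discriminator, noise and synchronization schedule. An efficient protocol that is both private and accurate can be turned into oblivious transfer (OT), the primitive that is complete for secure two-party computation.

**Setup and Challenges.** The nodes follow the protocol but may inspect what they receive. A lower bound faces three obstacles.

- *Communication is unlimited.* A private protocol may release a noisy report about every record, so counting bits does not help.
- *Euclidean distances are easy to average privately.* If the optimal pairing were known, noisy inner products would estimate its cost. The difficulty must come from the pairing.
- *Computational privacy has no useful posterior.* An encrypted transcript may determine both datasets, so a constructive reduction is needed.

**Contributions.** Throughout, $\delta$ is negligible.

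1. We find the exact dimension threshold. For constant $\varepsilon$, statistically private Wasserstein comparison can have vanishing error if and only if $d=o(\log n)$. At $d\approx c\ln n$ with $c\le1$, the best error is $e^{-1/c}$ up to a factor $O(c^{-3})$.
2. For $c\ln n\le d\le\mathrm{poly}(n)$, we show that beating a constant error with computational privacy is equivalent to OT.
3. We give two tools: a spectral criterion under which a private protocol yields OT, and a pair of distributions on Euclidean datasets that forces every accurate protocol to meet the criterion.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the theorems, and Section 5 extends them and lists their limits. The remaining proofs are in the Appendix.

## 2 Preliminaries and Design Goals

### 2.1 Primer on Two-Party Privacy

For datasets $X,Y\in([0,1]^d)^n$, let
$$
W(X,Y)=\min_{\pi\in S_n}\frac1n\sum_{i=1}^n\frac{\|X_i-Y_{\pi(i)}\|_2}{\sqrt d}.
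$$
Alice, the collaborator, holds $X$. Bob, the target, holds $Y$. They exchange finite strings and may use private and public coins. They have no other shared setup. A node's *view* consists of its input, its coins and all messages.

A protocol is $(\varepsilon,\delta)$-private if the following holds for each node. Fix its input, and let $V,V'$ be its views on two inputs of the other node that differ in one record. Then
$$
\Pr[\mathsf D(V)=1]\le e^{\varepsilon}\Pr[\mathsf D(V')=1]+\delta. \tag{1}
$$
We take $\delta$ negligible, meaning $n^{-\omega(1)}$, and write $\mathrm{negl}$ for such quantities.

- *Statistical* privacy requires (1) for all tests $\mathsf D$, and places no limit on running time [5].
- *Computational* privacy requires a polynomial-time protocol, and (1) for polynomial-size circuits $\mathsf D$ [6]. The function $\delta$ may depend on the size bound.

In the computational case, $n$ is also the security parameter, coordinates have polynomially many bits, and $d(n)$ is polynomially bounded and efficiently computable. We ignore exponentially small sampling errors. OT means computationally secure semi-honest oblivious transfer.

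We use one theorem from the literature on OT.

**Fact 1** (Haitner, Mazor, Shaltiel and Silbak [7, Theorem 1.10]). *There is a constant $c_1$ with the following property. Suppose a polynomial-time protocol takes one bit from each party and gives both the same output. Suppose that, on every input, this output equals the XOR of the bits with probability $\frac12+\beta$. If the protocol is computationally $(\varepsilon',\mathrm{negl})$-private, $\beta\ge c_1\varepsilon'^2$ and $1/\beta\le\mathrm{poly}(n)$, then OT exists.*

### 2.2 Tasks of a Distributed Adaptation System

A protocol solves a task with *tolerance* $\alpha$ if, on every input, Bob's output is acceptable with probability at least $2/3$. Only Bob needs to learn the output.

**Estimation.** Bob outputs a number within $\alpha$ of $W(X,Y)$.

**Encoder selection.** Each record of Bob is a pair of features produced by two encoders, which gives datasets $Y$ and $Y'$. Bob picks one whose distance to $X$ is within $\alpha$ of the smaller distance. This is the simplest case of adversarial alignment.

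**Collaborator selection.** Two candidates hold $X$ and $Z$. Bob picks one whose distance to $Y$ is within $\alpha$ of the smaller distance. This is the rule of [1] for candidates with equal errors and Lipschitz constants. Here (1) is required of the joint view of any two nodes, with respect to the data of the third.

## 3 Related Work

**Private and federated optimal transport.** Lê Tien et al. [8] use private optimal transport for domain adaptation, perturbing the source data. FedWad [9] computes the distance through interpolating measures. Lee et al. [10] study minimax Wasserstein testing under differential privacy. He, Vershynin and Zhu [11] release private synthetic data within expected distance $O((\varepsilon n)^{-1/d})$ of the original for $d\ge2$. This solves our tasks with one message per collaborator. Sampling error has its own curse of dimensionality [12]. Ours is a different one, since our datasets are given and a curator can compare them accurately.

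**Two-party differential privacy.** McGregor et al. [5] prove that Hamming distance on $n$ bits requires error $\tilde\Omega(\sqrt n)$. Haitner et al. show that error $o(\sqrt n)$ implies key agreement [13], and that error a small multiple of $n^{1/6}$ implies OT [14]. Storing the bits at $n$ well-separated locations transfers these results to $W$, as in Table 1.

| Work | Error in $W$ | Consequence |
|---|---|---|
| [5] | below about $n^{-1/2}$ | statistically impossible |
| [13] | below about $n^{-1/2}$ | implies key agreement |
| [14] | below about $n^{-5/6}$ | implies OT |
| This paper | below a constant | statistically impossible, and implies OT |

*Table 1: Consequences for private estimation of $W$, with $d=\Theta(\log n)$ and constant $\varepsilon$.*

Large gaps from the curator model are known for specially built functions of sensitivity one: $\Omega(n)$ under pure privacy [5], and $\Omega(n/\log n)$ under approximate privacy [15]. Those results concern one-bit records and are not formally comparable with ours. Haghifam et al. [16] use information complexity to limit private assessment of whether data should be combined.

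**Origins of the techniques.** The statistical half of Theorem 2 is the two-source extractor argument of Chor and Goldreich [17], which [5] brought to privacy. Encoding a parity in twisted paths comes from streaming lower bounds [18]. Bounding the low-degree part of a randomly placed structure is standard for planted problems [19]. Lemma 1 plays the role of the dense model theorem in [6]. What we add is Algorithm 1, and a decomposition in which random placement controls the low-degree part while privacy controls the rest.

## 4 The Limits of Private Wasserstein Comparison

Fix a rational $c\in(0,1]$ and put $\alpha_c=10^{-10}c^3e^{-1/c}$.

**Theorem 1.** *Let $\varepsilon=o(\ln n)$ and let $\delta$ be negligible. The following hold for each task of Section 2.2.*

*(a) Every statistically private protocol fails to achieve tolerance $\alpha_c$ at all sufficiently large $n$ for which $d\ge c\ln n$.*

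*(b) Let $c\ln n\le d\le\mathrm{poly}(n)$. If a computationally private protocol achieves tolerance $\alpha_c$ for all large $n$, then OT exists.*

*(c) If OT exists and $d\le\mathrm{poly}(n)$, then for every efficiently computable $\varepsilon\in[1/n,1]$ a computationally private protocol achieves tolerance $O(1/(\varepsilon n))$.*

Part (c) is standard and is included to complete the equivalence.

**Corollary 1.** *For constant $\varepsilon>0$, each task has a statistically private protocol with tolerance $o(1)$ if and only if $d=o(\log n)$.*

At $d=\lceil c\ln n\rceil$ and constant $\varepsilon$, the synthetic data of [11] give tolerance $O(e^{-1/c})$. Interaction therefore gains at most a factor $O(c^{-3})$.

We present the two components of the proof and then combine them.

### 4.1 A Spectral Barrier

#### 4.1.1 Problem Formulation

A *probe* is a protocol on inputs $a\in\mathcal A$ and $b\in\mathcal B$ whose last message is a sign $o\in\{\pm1\}$. Its *response* is $h(a,b)=\mathbb E[o\mid a,b]$. It is *$\Lambda$-hiding* if (1) holds, with $\Lambda$ in place of $e^\varepsilon$, for **any** two inputs of the other node. We always assume $\Lambda\ge1$ and $|\mathcal A|,|\mathcal B|,\Lambda\le\mathrm{poly}(n)$.

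**Notations.** Inner products and $L^2$ norms use uniform probability measures. A kernel $B:\mathcal A\times\mathcal B\to\mathbb R$ acts by $(B\lambda)(a)=\mathbb E_bB(a,b)\lambda(b)$. Its operator norm is $\|B\|_{\rm op}$, and $\langle h,B\rangle=\mathbb E_{a,b}\,h(a,b)B(a,b)$.

#### 4.1.2 Solution

**Theorem 2.** *Let $h$ be the response of a $\Lambda$-hiding probe. Let $B\neq0$ and $\rho\ge\|B\|_{\rm op}$.*

*(i) If the hiding is statistical, then $\langle h,B\rangle\le3\Lambda\rho$ for large $n$.*

*(ii) Suppose the probe runs in polynomial time, the hiding is computational, and $B,\rho,\Lambda$ are computable in polynomial time. If $\langle h,B\rangle\ge\Lambda^2\rho\ln^7n$ for all large $n$, then OT exists.*

For (ii), rescale $B$ and $\rho$ so that $\|B\|_\infty=1$, and run Algorithm 1. It computes the product of two signs, which is their XOR.

> **Algorithm 1: Private XOR from a probe**
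>
> **Input:** Alice has $u\in\{\pm1\}$ and Bob has $v\in\{\pm1\}$. Set $\ell=\lceil\ln^2n\rceil$, $m=\lfloor1/\rho\rfloor^2$ and $R=\ell\sqrt m$.
>
> 1. Alice draws a uniform $a$, and Bob draws a uniform $b$. They run the probe and obtain $o$.
> 2. Alice draws a uniform $I\in[m]$ and sets $(a_I,s_I)=(a,u)$. For $i\ne I$ she draws $(a_i,s_i)$ independently and uniformly from $\mathcal A\times\{\pm1\}$. She sends the list $\mathcal L=(a_i,s_i)_{i\le m}$.
> 3. Bob computes $t(b)$, the value $R^{-1}\sum_is_iB(a_i,b)$ clipped to $[-1,1]$.
> 4. Bob sends a random sign $w$ with mean $v\,o\,t(b)$. Both output $w$.

The decoys in the list hide $u$. The small operator norm hides $v$, because $t$ nearly averages to zero under any belief Alice can hold about $b$. Leakage and advantage both scale as $m^{-1/2}$. Since Fact 1 compares the advantage with the *square* of the leakage, a long list gives OT. The full proof is in Appendix A.1.

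### 4.2 Hidden Paths

#### 4.2.1 Construction

Set
$$
\gamma=\frac{c^2}{2000},\qquad T=2\lceil50/\gamma\rceil,\qquad k=T+1,\qquad L=\lceil14e^{1/c}\rceil,
$$
$$
q=\lceil n^\gamma\rceil,\qquad D=\lceil384\gamma\ln n\rceil,\qquad d_0=\lfloor c\ln n\rfloor,\qquad d_1=d_0-2D.
$$
The parameters in the first row are constants.

**Graphs.** For $1\le i\le T$, layer $i$ has two vertices, $(i,0)$ and $(i,1)$. Layer $0$ has one vertex, joined to $(1,0)$. Layer $T+1$ has one vertex, joined to $(T,0)$. Alice owns the even layers and Bob the odd ones, so each owns $k$ vertices.

For $z\in\{0,1\}^{T-1}$, the graph $G_z$ also joins $(i,e)$ to $(i+1,e\oplus z_i)$, for $1\le i<T$ and $e\in\{0,1\}$. It consists of two paths.

- If $z$ has even parity, the paths have $T+2$ and $T$ vertices. There is a perfect matching.
- If $z$ has odd parity, both paths have $T+1$ vertices. Every matching misses a vertex of Alice.

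Classify the edges between layers $i$ and $i+1$ by the parity of $i$. This splits $G_z$ into two matchings.

**Blocks.** A block gives each vertex a *payload* in $\{\pm1\}^D$. Given $z$, the $D$ coordinates are generated independently as follows.

1. Choose one of the two matchings uniformly.
2. Give Alice's vertices independent uniform signs.
3. Give each matched vertex of Bob its partner's sign, flipped independently with probability $1/4$. Give his unmatched vertices fresh uniform signs.

Let $P_0$ and $P_1$ be the laws of the payloads $(a,b)$ when $z$ is uniform of even and odd parity, respectively. The spaces $\mathcal A=\mathcal B=\{\pm1\}^{kD}$ have polynomial size.

**Groups.** A group contains $q^2$ independent blocks. It also contains, for each node, $kq$ *fillers* with independent uniform payloads. Form as many groups as fit within $n$ records per node. Complete the datasets with extra fillers in the first group.

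**Coordinates.** Give the groups *addresses* in $\{0,1/L,\dots,1\}^{d_1}$ at pairwise Euclidean distance at least $\sqrt{d_1}/L$. Appendix A.3 shows that this is possible. A record has three parts:

- the address of its group;
- its payload, written with the values $0$ and $1/L$;
- $D$ *spare* coordinates, all zero.

Repeat these $d_0$ coordinates $r=\lfloor d/d_0\rfloor$ times and pad with zeros. Finally, shuffle each dataset uniformly and independently.

Let $\mathcal D_0$ and $\mathcal D_1$ be the laws of $(X,Y)$ when all blocks come from $P_0$ and from $P_1$, respectively. The natural unit of distance is $\sigma=\sqrt{rD/d}/L$.

#### 4.2.2 Analysis

**Theorem 3.** *The following hold for large $n$ and $d\ge c\ln n$.*

*(i) There is an explicit $\tau\in[\sigma/2,\sigma]$ such that, with probability $1-o(1)$, we have $W(X,Y)\le\tau-2\alpha_c$ under $\mathcal D_0$ and $W(X,Y)\ge\tau+2\alpha_c$ under $\mathcal D_1$.*

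*(ii) Suppose an $(o(\ln n),\mathrm{negl})$-private protocol gives Bob a sign $g$ with*
$$
\mathbb E_{\mathcal D_0}g-\mathbb E_{\mathcal D_1}g\ge\tfrac12. \tag{2}
$$
*Then there are an $\lceil n^{1/4}\rceil$-hiding probe and a polynomial-time computable kernel $B$ with*
$$
\|B\|_{\rm op}\le2n^{-2},\qquad\langle h,B\rangle\ge\frac1{7n}.
$$
*The probe inherits statistical or computational privacy from the protocol, and is efficient in the latter case.*

The idea is that the parity of $z$ is invisible unless every layer is examined. A low-degree statistic cannot find that many related records among the fillers. The protocol must therefore correlate with the high-degree statistics, and these have small operator norm. The full proof is in Appendices A.2 to A.4.

### 4.3 The End-to-End Argument

**Proof of Theorem 1.** We first show that solving any task with tolerance $\alpha_c$ tells Bob on which side of $\tau$ the distance lies.

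- *Estimation.* Bob compares his estimate with $\tau$.
- *Collaborator selection.* Bob simulates the second candidate. Its dataset $Z$ is $Y$ with all spare coordinates set to a value $s$. Then $W(Z,Y)=sL\sigma$.
- *Encoder selection.* Bob forms $Y'$ from $Y$ by setting the payload coordinates to $1/(2L)$ and the spare coordinates to $s$. Records of $X$ and $Y'$ are at distance at least $\sigma\sqrt{1/4+s^2L^2}$, with equality when their addresses agree. So this number equals $W(X,Y')$.

In the last two cases, choose a rational $s\in[0,1/L]$ that puts the comparison distance within $\alpha_c/2$ of $\tau$. On the events of Theorem 3(i), only the closer option is acceptable.

Each record of $Z$ or $Y'$ depends on one record of $Y$. The resulting two-party protocol is therefore $(2\varepsilon,\mathrm{negl})$-private. It identifies the distribution with probability at least $2/3-o(1)$, so (2) holds.

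Apply Theorem 3(ii), with $\Lambda=\lceil n^{1/4}\rceil$ and $\rho=2n^{-2}$. For large $n$,
$$
\frac1{7n}\ \ge\ \Lambda^2\rho\ln^7n\ >\ 3\Lambda\rho .
$$
Theorem 2 now gives (a) and (b).

For (c), note that $W$ has sensitivity at most $1/n$ and can be computed to precision $1/n$ in polynomial time. Given OT, the nodes securely compute this value plus discrete Laplace noise and deliver it to Bob [4], [20], [21]. The selection tasks use two such estimates, each with parameter $\varepsilon/2$. ∎

**Proof of Corollary 1.** If $d\neq o(\log n)$, then $d\ge c\ln n$ infinitely often for some $c$, and Theorem 1(a) applies.

If $d=o(\log n)$, each collaborator sends a histogram on a grid with $\lfloor n^{1/(2d)}\rfloor$ cells per side, with discrete Laplace noise on its at most $\sqrt n$ counts. Bob takes the nearest probability vector in $\ell_1$. Its expected distance from the true dataset is $O(n^{-1/(2d)}+1/(\varepsilon\sqrt n))=o(1)$. ∎

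## 5 Analysis and Discussion

**Independent samples.** Our hard datasets are correlated with each other, while domains are usually modeled as independent samples. The barrier persists in that model, even when sampling error vanishes.

**Corollary 2.** *Let $\varepsilon$ be constant and $c\ln n\le d\le\mathrm{poly}(n)$. Suppose each node holds $n$ independent samples from its own distribution, which has at most $n/\sqrt{\ln n}$ atoms. A trusted curator can privately estimate the Wasserstein distance between the two distributions with error $o(1)$. No statistically private two-party protocol achieves error $\alpha_c$ with probability $2/3$ for all such pairs and all large $n$. A computationally private protocol that does so implies OT.*

**Other metrics.** The constant $\alpha_c$ is small. For general metrics, even a fixed improvement on the blind guess $1/2$ requires OT.

**Proposition 1.** *Define $W$ using the sup norm on $[0,1]^d$. For every $\eta\in(0,1/2)$ there is a polynomial $d(n)$ such that Theorem 1(a) and (b) hold for estimation with tolerance $1/2-\eta$.*

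Both statements are proved in Appendix A.5.

**Scope.** The results are asymptotic and worst-case, and we have not optimized constants. They concern the Wasserstein criterion, not the accuracy of an adapted classifier. They do not exclude private evaluation of the weaker distance defined by a small class of discriminators. They also do not cover a helper node that is trusted not to collude.

**Future Work.** In Euclidean space, Theorem 1 excludes approximation ratios sufficiently close to $1$. We do not know whether some larger absolute ratio, with vanishing additive error, is achievable under statistical privacy.

## 6 Conclusion

Two nodes can compare their domains in Wasserstein distance, with statistical privacy and vanishing error, exactly when the dimension is $o(\log n)$. From logarithmic to polynomial dimension, efficient private protocols face a dichotomy. If oblivious transfer exists, they match a trusted curator. Otherwise they cannot drive the error below a constant.

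## Appendix A: Proofs and Analysis

### A.1 The Spectral Barrier (Theorem 2)

Normalize $\|B\|_\infty=1$. Testing $B$ on point masses gives $\rho\ge(|\mathcal A||\mathcal B|)^{-1/2}$, so $1/\rho\le\mathrm{poly}(n)$. The probe is always run on independent uniform inputs.

**Proof of (i).** Given the transcript $\theta$, which includes the public coins, the inputs remain independent. Let $\lambda_\theta$ and $\lambda'_\theta$ be their posterior densities with respect to the uniform measures. Since $\theta$ determines $o$,
$$
\langle h,B\rangle=\mathbb E_\theta\big[o\,\langle\lambda_\theta,B\lambda'_\theta\rangle\big].
$$

Let $p=\Pr[\lambda_\theta(a)>2\Lambda]$. Let $p'$ be the same probability with $a$ replaced by an independent uniform $a'$. The definition of the posterior gives $p\ge2\Lambda p'$. Hiding gives $p\le\Lambda p'+\mathrm{negl}$. Hence $p$ is negligible, and the same holds for $b$.

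Set both densities to zero wherever they exceed $2\Lambda$. This changes the displayed expectation negligibly. Each truncated density has squared $L^2$ norm at most $2\Lambda$. Therefore $\langle h,B\rangle\le2\Lambda\rho+\mathrm{negl}\le3\Lambda\rho$. ∎

For (ii), the next lemma replaces posteriors by bounded weights.

**Lemma 1.** *Let $V$ be one node's view in a computationally $\Lambda$-hiding probe. Let $x$ be the other node's input, and $x'$ an independent copy of $x$. Let $f(V,x)$ be the expected output of a polynomial-size randomized circuit with values in $[-4,4]$. Then*
$$
\mathbb Ef(V,x)\le\sup_{V_0,\lambda}\mathbb E_{x'}\big[\lambda(x')f(V_0,x')\big]+\mathrm{negl},
$$
*where $V_0$ ranges over views and $\lambda$ over functions with values in $[1/\Lambda,\Lambda]$.*

**Proof.** Let $G$ be a polynomial-size randomized circuit with values in $[0,1]$. Apply hiding to the test $G(\cdot,x_0)$ for each fixed $x_0$, and average. This gives
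$$
\Lambda^{-1}\mathbb EG(V,x')-\mathrm{negl}\le\mathbb EG(V,x)\le\Lambda\,\mathbb EG(V,x')+\mathrm{negl}.
$$
Let $f_+$ and $f_-$ be the positive and negative parts of $f$. For every fixed $j$, repeated sampling approximates them in polynomial size with expected error $n^{-j}$. Since $\Lambda$ is polynomial and $j$ is arbitrary, both inequalities also hold for $f_\pm$. Thus
$$
\mathbb Ef(V,x)\le\mathbb E\big[\Lambda f_+(V,x')-\Lambda^{-1}f_-(V,x')\big]+\mathrm{negl}.
$$
For each $V$, the bracket equals $\lambda(x')f(V,x')$ for some $\lambda$ with values in $\{\Lambda,1/\Lambda\}$. ∎

**Proof of (ii).** Put $\mu=\langle h,B\rangle\le1$ and $\xi=\ell\Lambda/\sqrt m$. The hypothesis gives $\rho\le1/(\Lambda^2\ln^7n)$. Hence $\sqrt m\ge1/(2\rho)$ and $\xi\to0$. Algorithm 1 runs in polynomial time.

*Clipping.* Fix $a$, $u$ and $b$. By Hoeffding's inequality over the decoy signs, $t(b)$ is clipped with probability at most $2e^{-(R-1)^2/(2m)}\le2e^{-\ell^2/8}$. By a union bound, except with negligible probability no $b\in\mathcal B$ is clipped.

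*Accuracy.* We have $\mathbb E[wuv]=\mathbb E[u\,o\,t(b)]$. This does not depend on $v$. It does not depend on $u$ either, since negating all signs in the list negates $t$. Without clipping, the decoy terms have mean zero and the term $I$ contributes $\mu/R$. So on every input, $w=uv$ with the same probability $\frac12+\beta$, where
$$
\beta=\frac{\mu}{2R}\pm\mathrm{negl}\ \ge\ \frac{\mu}{3\ell\sqrt m}. \tag{3}
$$

*Privacy of $u$.* Fix $v$. Bob's view is efficiently generated from his probe view $V$ and the list $\mathcal L$. Let $p_u$ be the acceptance probability of a test $\mathsf D(V,\mathcal L)$. Fix $e\in\{\pm1\}$, take $u$ uniform, and define
$$
f(V,a)=\mathbb E_{u,I,\mathcal L}\big[\mathsf D(V,\mathcal L)(eu-\xi)\big].
$$
Then $2\,\mathbb Ef(V,a)=(1-\xi)p_e-(1+\xi)p_{-e}$.

Fix $V_0$ and $\lambda$ as in Lemma 1. When $a$ is uniform, $\mathcal L$ is uniform and independent of $I$. Therefore
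$$
\mathbb E_a\lambda(a)f(V_0,a)=\mathbb E_{\mathcal L}\Big[\mathsf D(V_0,\mathcal L)\,\frac1m\sum_i\lambda(a_i)(es_i-\xi)\Big].
$$
The average inside is at most $\Lambda$. Also $(\sum_i\lambda(a_i))^2/\sum_i\lambda(a_i)^2\ge m/\Lambda^2$. By Hoeffding's inequality, the average is positive with probability at most $e^{-\xi^2m/(2\Lambda^2)}=e^{-\ell^2/2}$. Lemma 1 gives
$$
(1-\xi)p_e\le(1+\xi)p_{-e}+\mathrm{negl}. \tag{4}
$$

*Privacy of $v$.* Fix $u$. Alice's view consists of $I$, $\mathcal L$, $w$ and her probe view $V$, which contains $a$ and $o$. For a test $\mathsf D$, write $\mathsf D_w=\mathsf D(V,I,\mathcal L,w)$. Its acceptance probability is
$$
p_v=\mathbb E\sum_{w=\pm1}\mathsf D_w\,\frac{1+wvo\,t(b)}2 .
$$
Thus $(1-\xi)p_e-(1+\xi)p_{-e}=\mathbb Ef(V,b)$, where now
$$
f(V,b)=\mathbb E_{I,\mathcal L}\sum_w\mathsf D_w\big(weo\,t(b)-\xi\big).
$$

Fix $V_0$ and $\lambda$, and let $\bar\lambda=\mathbb E\lambda$. Since $\mathsf D_w$ does not depend on $b$,
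$$
\mathbb E_b\lambda(b)f(V_0,b)\le2\Lambda\Pr_{I,\mathcal L}\big[|\langle\lambda,t\rangle|>\xi\bar\lambda\big]. \tag{5}
$$
Put $\psi=B\lambda/\bar\lambda$. Then $|\psi|\le1$. Also $\|\psi\|_2\le\rho\Lambda$, because $\|\lambda\|_2^2\le\Lambda\bar\lambda\le\Lambda^2\bar\lambda^2$. When nothing is clipped,
$$
\frac{|\langle\lambda,t\rangle|}{\bar\lambda}\le\frac1R\Big(1+\Big|\sum_{i\ne I}s_i\psi(a_i)\Big|\Big).
$$
The summands are independent, centered and bounded by $1$. Their total variance is at most $m\rho^2\Lambda^2\le\Lambda^2$. By Bernstein's inequality, the sum exceeds $\ell\Lambda$ in absolute value with probability at most $2e^{-\ell}$. Otherwise the right side is at most $2\Lambda/\sqrt m\le\xi$. So (5) is negligible, and Lemma 1 again gives (4).

*Conclusion.* By (4), Algorithm 1 is computationally $(3\xi,\mathrm{negl})$-private. By (3), $1/\beta$ is polynomially bounded and
$$
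\frac{\beta}{(3\xi)^2}\ge\frac{\mu\sqrt m}{27\ell^3\Lambda^2}\ge\frac{\ln^7n}{54\,\ell^3}\longrightarrow\infty .
$$
Fact 1 yields OT. ∎

### A.2 From a Distinguisher to a Probe

**Lemma 2.** *For $i\in\{0,1\}$, let $\mathcal D_i$ be assembled efficiently from $N\le n$ independent blocks with law $P_i$ on $\mathcal A\times\mathcal B$, together with independent auxiliary randomness. Assume the assembly rule does not depend on $i$. Assume each half of a block affects only its owner's dataset, in at most $k=O(1)$ records. Let $K$ be the density of $P_0$ minus the density of $P_1$, with respect to the uniform measure.*

*Then an $(o(\ln n),\mathrm{negl})$-private protocol satisfying (2) yields an $\lceil n^{1/4}\rceil$-hiding probe with $\langle h,K\rangle\ge1/(6n)$.*

**Proof.** Alice draws and announces a uniform index $j\in[N]$, the auxiliary randomness, the blocks before $j$ from $P_0$, and the blocks after $j$ from $P_1$. Block $j$ is the private input $(a,b)$. The nodes run the protocol. Bob then flips $g$ with probability $1/3$ and sends the result as $o$.

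The sum over $j$ telescopes:
$$
\langle h,K\rangle=\frac{\mathbb E_{\mathcal D_0}g-\mathbb E_{\mathcal D_1}g}{3N}\ge\frac1{6n}.
$$

Condition on the announcement. Changing $a$ or $b$ changes at most $k$ records. Applying (1) $k$ times shows that the views before the last message are $e^{k\varepsilon}$-hiding.

Bob generates the last message himself, so it tells him nothing further. For Alice, each value of $o$ has conditional probability in $[1/3,2/3]$, whatever her earlier view $V$ and whatever $b$. Hence, for any $b$ and $b'$,
$$
\Pr[\mathsf D(V,o)=1\mid b]\le\tfrac23\sum_{e=\pm1}\Pr[\mathsf D(V,e)=1\mid b]\le2e^{k\varepsilon}\Pr[\mathsf D(V,o)=1\mid b']+\mathrm{negl}.
$$
Finally, $2e^{k\varepsilon}=n^{o(1)}$. ∎

### A.3 The Distance Gap (Theorem 3(i))

*Addresses.* For large $n$ we have $d_1\ge c(1-0.4c)\ln n\ge D$. Hence $n^{1/d_1}\le e^{1/c+2/3}\le L/7$.

Greedily choose a maximal $\sqrt{d_1}/L$-separated subset of the grid. This takes polynomial time, since the grid has polynomial size. Balls of radius $1.5\sqrt{d_1}/L$ around the chosen points cover $[0,1]^{d_1}$. Each has volume at most
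$$
\big(1.5\sqrt{2\pi e}/L\big)^{d_1}\le(7/L)^{d_1}\le1/n .
$$
So there are at least $n$ addresses.

*Distances.* Let $\varphi(x)=\sqrt{(1-x)/2}$. Call the average coordinatewise product of two payloads their *correlation*. Records in the same group with correlation $x$ are at distance $\sigma\varphi(x)$. Records in different groups are at distance at least $\sigma$. Since $rD/d\ge D/(2d_0)\ge0.096c$, we have $\sigma\ge\sqrt c/(4L)$.

Condition on all the graphs. For a record of Alice and a record of Bob, the $D$ coordinate products are independent signs. Their mean is $1/4$ if the records are joined by an edge, and $0$ otherwise.

Call a record of Alice *exceptional* if it has correlation above $1/8$ with some non-adjacent record of Bob in its group. A group has $O(n^{2\gamma})$ records. By Hoeffding's inequality, a record is exceptional with probability $O(n^{2\gamma}e^{-D/128})=O(n^{-\gamma})$.

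There are at most $2n$ edges, and the correlation $x_e$ of each edge $e$ tends to $1/4$ in probability. By Markov's inequality, both of the following hold with probability $1-o(1)$:

- there are $o(n)$ exceptional records;
- $\sum_e|\varphi(x_e)-\varphi(1/4)|=o(n)$.

There are also only $o(n)$ fillers, so the number of blocks is $N=(1-o(1))n/k$.

Under $\mathcal D_0$, match each block along its edges and match the fillers arbitrarily. This gives
$$
W\le\sigma\varphi(1/4)+o(1).
$$
Under $\mathcal D_1$, every bijection pairs at least one of Alice's records in each block with a non-neighbor. Unless that record is exceptional, the pair costs at least $\sigma\varphi(1/8)$. Since $\varphi(1/8)-\varphi(1/4)>1/21$,
$$
W\ge\sigma\varphi(1/4)+\frac{\sigma}{21k}-o(1).
$$

Take $\tau=\sigma(\varphi(1/4)+1/(42k))$. For large $n$, both margins exceed $\sigma/(50k)$. Using $k\le101/\gamma$ and $L\le15e^{1/c}$, we get $\sigma/(50k)\ge2\alpha_c$. ∎

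### A.4 The Kernel Decomposition (Theorem 3(ii))

Apply Lemma 2, with the fillers and shuffles as auxiliary randomness. We obtain a probe with $\langle h,K\rangle\ge1/(6n)$.

*Expansion.* Condition a block on $z$ and on the list $\pi$ of matchings chosen in its $D$ coordinates. Its density is then
$$
Q_{z,\pi}(a,b)=\prod_{i=1}^D\ \prod_{(x,y)\text{ in matching }\pi_i\text{ of }G_z}\Big(1+\tfrac12a_{x,i}b_{y,i}\Big)=\sum_S2^{-|S|}\chi_S(a)\chi'_S(b). \tag{6}
$$
Here $S$ ranges over subsets of the factors, and $\chi_S,\chi'_S$ are the products of the corresponding variables. No variable occurs in two factors. So the $\chi_S$ are distinct monomials of degree $|S|$, and likewise the $\chi'_S$. Thus (6) is a singular value decomposition.

With $z$ and $\pi$ uniform,
$$
K=2\,\mathbb E_{z,\pi}\big[(-1)^{z_1+\dots+z_{T-1}}Q_{z,\pi}\big]. \tag{7}
$$
Let $J=\lceil2\log_2n\rceil$. Write $K=A+B$, where $A$ collects the terms with $|S|\le J$. Both kernels are computable in polynomial time, because $kD=O(\log n)$.

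*The high-degree part.* By (6), (7) and the triangle inequality,
$$
\|B\|_{\rm op}\le2\cdot2^{-J}\le2n^{-2}.
$$

*Every monomial of $K$ involves at least $T$ vertices.* Suppose a monomial has no variable from some layer $i\in[T]$. Choose $i'\in\{i-1,i\}\cap[T-1]$. A term of (6) that equals this monomial uses no edge between layers $i'$ and $i'+1$. So its coefficient in $Q_{z,\pi}$ does not depend on $z_{i'}$. By (7), its coefficient in $K$ is zero.

*The size of the low-degree part.* The kernel $K$ is a difference of probability densities, so its coefficients are at most $2$ in absolute value. Each monomial of $A$ has degree at most $J$ in $a$ and in $b$. For large $n$ we have $J\le kD$ and $ekD/J<2^{16}$, since $k\gamma\le101$ and $J\ge2.88\ln n$. Therefore
$$
\|A\|_2^2\le4\Big(\sum_{i\le J}\binom{kD}{i}\Big)^2\le4\Big(\frac{ekD}{J}\Big)^{2J}=O(n^{64}). \tag{8}
$$

*Hiding the low-degree part among the fillers.* Condition on the index $j$ and on all other blocks. Let $F$ be the expectation of $o$ as a function of $(a,b)$ and the filler payloads, averaged over the shuffles and coins. Then $|F|\le1$.

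Because of the shuffles, $F$ is unchanged when two payloads of the same node in the same group are exchanged. In the inner product $\langle h,A\rangle$, the pair $(a,b)$ is uniform. So all arguments of $F$ are independent and uniform.

In the group of block $j$, give each of the $2k$ vertices its own pool of $q$ fillers belonging to its owner. Let $\omega$ pick one filler from each pool, and let $A_\omega$ be $A$ evaluated at the picked payloads. Exchanging them with $(a,b)$ shows that
$$
\mathbb E[F\,A(a,b)]=\mathbb E[F\,A_\omega]\quad\text{for every }\omega .
$$
Average over $\omega$ and apply Cauchy–Schwarz. The absolute value of this quantity is at most $\|\mathbb E_\omega A_\omega\|_2$.

Averaging over $\omega$ turns a monomial that involves $\nu$ vertices into the average of $q^\nu$ distinct monomials. Different monomials of $A$ give disjoint sets, since the pools are disjoint. As $\nu\ge T$ and $q^T\ge n^{100}$, orthonormality and (8) give
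$$
\|\mathbb E_\omega A_\omega\|_2^2\le q^{-T}\|A\|_2^2=O(n^{-36}).
$$
This bound does not depend on the conditioning. Hence $|\langle h,A\rangle|=O(n^{-18})$, and
$$
\langle h,B\rangle\ge\frac1{6n}-O(n^{-18})\ge\frac1{7n}. \qquad∎
$$

### A.5 Extensions

**Proof of Corollary 2.** Each empirical measure is within expected total variation $(\ln n)^{-1/4}$ of its distribution. The curator therefore succeeds by adding Laplace noise to the empirical distance.

Now suppose a two-party protocol succeeds. Given datasets of size $n'$, put $n=2n'\lceil\sqrt{\ln n'}\rceil$, so that $n'\le n/\sqrt{\ln n}$ for large $n'$. Each node draws $n$ records from its own dataset with replacement, and they run the protocol. This estimates $W$ on the original datasets with tolerance $\alpha_c$.

A given record is drawn more than $s=\lceil\ln n'/\sqrt{\ln\ln n'}\rceil$ times with probability at most $(en/(n's))^s$, which is negligible. So the new protocol is $(s\varepsilon,\mathrm{negl})$-private, and $s\varepsilon=o(\ln n')$. Theorem 1 applies. ∎

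**Proof of Proposition 1.** Let $\kappa=\lceil1/\eta\rceil$ and $M=\lceil(5\kappa+2)\log_2n\rceil$. By [22], one can construct in polynomial time a multiset $S\subset\mathbb F_2^M$ of size $O(M^2n^4)$ on which every nontrivial character has mean at most $n^{-2}$ in absolute value.

Let $\Delta$ be the distance in the Cayley graph of $S$, truncated at $\kappa$ and divided by $\kappa$. The map $a\mapsto(\Delta(a,x))_{x\in\mathbb F_2^M}$ is an isometry into a cube of polynomial dimension with the sup norm.

Use $n$ blocks with one record per node. Append the binary index of the block to each record, so that records of different blocks are at distance $1$. In both laws $a$ is uniform.

- Under $P_0$, let $b=a+s$ for a uniform $s\in S$. Then $W\le1/\kappa\le\eta$.
- Under $P_1$, let $b$ be independent and uniform. Then $\Delta(a,b)<1$ with probability at most $(|S|+1)^\kappa2^{-M}\le n^{-2}$. So $W=1$ with probability at least $1-1/n$.

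Tolerance $1/2-\eta$ therefore gives (2). The kernel $K$ is a convolution, and its nonzero eigenvalues are means of nontrivial characters on $S$. Thus $\|K\|_{\rm op}\le n^{-2}$. Lemma 2 and Theorem 2, with $B=K$, complete the proof. ∎
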